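# Recovering Latent Diffusion Paths from a Single Trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A latent stochastic differential equation with isotropic noise is identifiable, up to an isometry, from the law of its high-dimensional image. We ask how well the latent path itself can be recovered from one trajectory, sampled $N$ times on a fixed time interval, when the decoder and its encoder have Hölder smoothness $s$. For $s>2$ we construct an estimator whose mean squared error after rigid alignment is of order $N^{-(s-2)/s}$, whatever the latent and ambient dimensions. We prove that this is the minimax rate in every latent dimension $d\ge5$. In these dimensions, and for $s<2$, no procedure recovers the path for all decoders, even from the entire continuous trajectory, although the model remains identifiable. The upper bound rests on a cancellation under time reversal. The lower bound bends the path at many points without changing the data.

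## I. Introduction

Latent stochastic differential equations (SDEs) describe a high-dimensional time series as the image of a low-dimensional diffusion. Hasan, Pereira, Farsiu and Tarokh [1] fit such models with a variational autoencoder (VAE). They prove that, once the latent noise is normalized to be isotropic, the law of the data determines the decoder up to an isometry. Their moving-ball experiments, however, train on a single realization and report the distance between the true and learned latent paths after rigid alignment. Identifiability does not say how small this distance can be.

To state the question, suppose that we observe
$$X_t=f(Z_t),\qquad dZ_t=\mu(Z_t,t)\,dt+dW_t,\qquad Z_0=0,\quad t\in[0,1], \tag{1}$$
where the drift $\mu$ and the injective decoder $f:\mathbb R^d\to\mathbb R^n$ are unknown. For $d\ge2$ the latent path has zero volume. Its quadratic variation reveals the latent metric only along a thin set, which might bend like a wire. Does one trajectory fix the shape of the latent path, and how accurately? For decoders of smoothness $s$ and $N$ samples, we show the following.

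(i) For $s>2$ and every $d$, the path can be estimated with squared error of order $N^{-(s-2)/s}$ (Theorem 3).

(ii) For $d\ge5$ this rate is optimal. If $s<2$, the minimax error does not tend to zero (Theorem 5).

(iii) For $d\ge5$ and $s<2$, even continuous observation does not suffice (Theorem 6).

The exponent can be guessed as follows. Cut the path into $r^{-2}$ pieces of diameter about $r$, each holding $Nr^2$ samples. The angle between consecutive pieces can be measured with error $r^{s-1}+(Nr^2)^{-1/2}$. If these errors add like independent variables, the total squared error is $r^{2s-4}+1/(Nr^4)$, and the best $r$ gives $N^{-(s-2)/s}$. Two things need proof. The local biases must cancel, since adding their magnitudes would require $s>3$. Also, no global method may do better.

We first review related work and define the problem. We then describe the estimator, present the lower bounds, and discuss their scope. The longer proofs are in the appendices.

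## II. Related Work

The identifiability theorem of [1] builds on that of Khemakhem et al. [2]. More recently, Wang et al. [3] used two diffusion regimes to identify individual latent coordinates. These results compare probability laws and give no bound for a single path.

Using local covariances to undo a nonlinear observation map goes back to Singer and Coifman [4] and Levin [5]. The local conformal autoencoder [6] learns from bursts of samples around many base points. Hill and Ye [7] prove rates for learning a chart from landmarks at which the drift and covariance are supplied. Buchholz and Schölkopf [8] prove stability under approximate local isometry on a domain that the latent distribution fills. In our setting no domain is filled. Minimax theory for a diffusion coefficient from one path on a fixed horizon is classical in dimension one [9], where there are no rotations to accumulate. We know of no earlier rate or impossibility result for the latent path when $d\ge2$.

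Several ingredients of the proofs are borrowed. Aligning local frames by Procrustes analysis is standard in manifold learning [10]. Lemma 2 is a discrete form of the forward–backward martingale decomposition of Lyons and Zheng [11]. The lower bound uses the integration by parts behind the van Trees inequality [12], applied to a deformation in the spirit of Mermin–Wagner arguments [13]. It also uses a quantitative form of the fact that independent Brownian paths in high dimension do not meet [14].

## III. Stochastic Differential Equations

Fix $L>1$. We allow any measurable drift with $|\mu(z,t)|\le L(1+|z|)$. The SDE in (1) then has a unique weak solution, given by Girsanov's theorem [15, §5.3]. Its law $\mathbb P_\mu$ has relative entropy $\frac12\mathbb E\int_0^1|\mu|^2dt\le C$ with respect to Wiener measure $\mathbb P_0$. By the entropy inequality, every event $E$ satisfies
$$\mathbb P_\mu(E)\le \frac{C+\log 2}{\log(1/\mathbb P_0(E))}. \tag{2}$$
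It therefore suffices to prove upper bounds in probability for $\mu=0$.

Constants $C,c>0$ may change from line to line and never depend on $N$ or $n$. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $\|\cdot\|$ for the operator norm of a matrix.

## IV. Problem Definition

Let $s>1$ and $\ell=\lceil s\rceil-1$. For a map $g$, let $[g]_s$ be the largest of $\sup\|D^jg\|$, $1\le j\le\ell$, and the $(s-\ell)$-Hölder seminorm of $D^\ell g$, all in operator norm. The class $\mathcal F_s$ consists of the decoders $f:\mathbb R^d\to\mathbb R^n$ with $[f]_s\le L$ that have an encoder $h:\mathbb R^n\to\mathbb R^d$ satisfying
$$h\circ f=\mathrm{id},\qquad [h]_s\le L.$$
Write $z_u=Z_{u/N}$ and $x_u=X_{u/N}$. We use the latent loss of [1].

**Problem 1.** *Given $x_0,\dots,x_N$, find $\hat z_0,\dots,\hat z_N$ for which*
$$\mathcal L=\frac1N\min_{Q\in O(d),\,b\in\mathbb R^d}\ \sum_{u=0}^N|Q\hat z_u+b-z_u|^2$$
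*is small, uniformly over $f\in\mathcal F_s$ and $\mu$.*

Our lower bounds take $\mu=0$, and this model is identifiable for every $s>1$. Indeed, suppose that $f(W)$ and $\tilde f(W)$ have the same law, and let $\tilde h$ be an encoder of $\tilde f$. Then $\phi=\tilde h\circ f$ is $C^1$ and $\phi(W)$ is a Brownian motion. The covariance of short increments gives $D\phi\,D\phi^\top=I$ everywhere. Hence $\phi$ is an isometry, and $f=\tilde f\circ\phi$.

## V. Estimating the Latent Path

Let $s>2$, and set
$$k=\lceil N^{1-1/s}\rceil,\qquad m=\lfloor N/k\rfloor,\qquad r=\sqrt{k/N},\qquad \epsilon=k^{-1/2}.$$
Then $m\asymp r^{-2}$, $\epsilon\asymp r^{s-1}\le r$, and $m\epsilon^2\asymp N^{-(s-2)/s}$. *Block* $j$ consists of the steps from $u-1$ to $u$ with $(j-1)k<u\le jk$. For $1\le j<m$, *window* $j$ is the union of blocks $j$ and $j+1$.

### A. Local encoders

We fit one encoder per window by asking that its output have the quadratic variation of Brownian motion. Consider a sequence $y=(y_i)_{|i|\le k}$ in $\mathbb R^d$ with $y_0=0$. For $i\neq0$ put $i'=i-\operatorname{sgn}i$ and $\delta y_i=y_i-y_{i'}$. For a polynomial $q$, define
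$$T_q(y)=\sum_{0<|i|\le k}q(y_{i'})\big(\delta y_i\,\delta y_i^\top-I/k\big),\qquad S(y)=\sqrt k\,\max_q\|T_q(y)\|,$$
where the maximum runs over monomials of degree less than $\ell$. Steps are read outward from the center, so $S$ is unchanged by the reversal $y_i\mapsto y_{-i}$.

On window $j$, a map $h$ produces the sequence $y^h_i=r^{-1}(h(x_{jk+i})-h(x_{jk}))$. Fix a sequence of maps that is dense in $\{h:[h]_s\le L\}$ for locally uniform convergence. Let $\hat h_j$ be its first member whose score $S(y^h)$ is less than one plus the infimum over the class.

The next lemma shows that $\hat h_j\circ f$ is nearly an isometry around the window. Let $B=(B_i)_{|i|\le k}$ be a two-sided random walk with $B_0=0$ and independent $\mathcal N(0,I/k)$ steps. For $\mu=0$, this is the law of the sequence produced by the true encoder.

**Lemma 1.** *There is a function $\Xi=\Xi(B)$, with $\|\Xi\|_p\le C_p$ for each $p$ and all large $N$, that has the following property. Let $[h]_s,[f]_s\le L$ and $z\in\mathbb R^d$. Put $\phi(y)=r^{-1}\big(h(f(z+ry))-h(f(z))\big)$, and let $Q$ be an orthogonal matrix nearest to $D\phi(0)$. If $S(\phi(B))\le S(B)+1$, then*
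$$\|D\phi(y)-Q\|\le\epsilon\,\Xi\,(1+|y|)^s\qquad\text{for all }y\in\mathbb R^d.$$

*Proof.* See Appendix A. ∎

### B. Aligning the windows

Let $F_j(h)$ be the $d\times k$ matrix with columns $r^{-1}(h(x_u)-h(x_{u-1}))$, for the steps of block $j$. For $2\le j<m$, let $R_j$ be an orthogonal matrix nearest to $F_j(\hat h_{j-1})F_j(\hat h_j)^\top$. Nearest matrices are always taken in the Frobenius norm, with a fixed measurable rule for ties. Set $\hat z_0=0$ and, on block $j<m$,
$$\hat z_u-\hat z_{u-1}=R_2\cdots R_j\big(\hat h_j(x_u)-\hat h_j(x_{u-1})\big). \tag{3}$$
The fewer than $2k$ remaining steps are treated in (3) as part of block $m-1$.

The leading rotation error of a window changes sign when that window is reversed in time. This produces the cancellation that we need.

**Lemma 2.** *Let $\xi$ be a measurable matrix-valued function of a path of duration $\tau$ that changes sign under time reversal. Suppose that $p\ge2$ and $\|\xi(z+W)\|_p\le\beta$ for every $z\in\mathbb R^d$. Let $Z$ be a Brownian motion from $0$, let $t_i=t_0+i\tau$ with $t_0\ge0$, and put $\xi_i=\xi(Z|_{[t_{i-1},t_i]})$. Then*
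$$\|\xi_1+\dots+\xi_\nu\|_p\le C_p\,\beta\sqrt\nu .$$

*Proof.* Put $Y_i=Z_{t_i}$, $a(z)=\mathbb E\,\xi(z+W)$ and $b_i=\mathbb E[\xi_i\mid Z_t,\ t\ge t_i]$. Then
$$2\sum_i\xi_i=\sum_i\big(\xi_i-a(Y_{i-1})\big)+\sum_i(\xi_i-b_i)+\sum_i\big(b_i+a(Y_i)\big)+a(Y_0)-a(Y_\nu).$$
The first sum is a martingale and the second is a reversed martingale. Burkholder's inequality bounds both by $C_p\beta\sqrt\nu$. Also, $\|a(z)\|\le\beta$.

For the third sum, let $\theta=\tau/t_i\le1/i$. Given $(Z_t)_{t\ge t_i}$, the reversed $i$-th piece is a Brownian motion from $Y_i$ whose endpoint law has been changed from $\mathcal N(Y_i,\tau I)$ to $\mathcal N((1-\theta)Y_i,(1-\theta)\tau I)$. Antisymmetry and Cauchy–Schwarz give $\|b_i+a(Y_i)\|\le C\beta\chi_i$, where the chi-square divergence $\chi_i^2$ satisfies
$$1+\chi_i^2=(1-\theta^2)^{-d/2}\exp\Big(\frac{\theta}{1+\theta}\,\frac{|Y_i|^2}{t_i}\Big).$$
Hence $\|\chi_i\|_p\le C_p\,i^{-1/2}$ for $i\ge2p$. Each earlier term has norm at most $2\beta$. Summing over $i$ finishes the proof. ∎

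**Theorem 3.** *Let $s>2$ and $n\ge d\ge1$. For every $\delta>0$ there is $C=C(\delta,s,d,L)$ such that, for all large $N$, the estimator (3) satisfies*
$$\sup_{f\in\mathcal F_s,\ \mu}\ \mathbb P\big(\mathcal L>C\,N^{-(s-2)/s}\big)\le\delta .$$

*Proof.* See Appendix B. ∎

## VI. Limits of Recovery

In this section $d\ge5$, $s\ne2$ and $\mu=0$. Padding with zeros, we may take $n=d$. We construct a random encoder, independent of the latent path, under which a rigid-motion invariant of the path cannot be estimated accurately.

### A. A random encoder

We now choose $r=2^{-J}$ with $r\asymp N^{-1/(2\max(s,2))}$. For $0\le l\le J$, set
$$\rho_l=2^{-l},\qquad \eta_l=\max(\rho_l,\ r/\rho_l)^{\kappa},\qquad a_l=a\,\eta_l\,\rho_l^s,\qquad \kappa=\frac{|s-2|}{d+6},$$
where $a>0$ is a small constant. Summing geometric series gives
$$\sum_l\eta_l\le C,\qquad r^{-4}\sum_l\rho_l^{4-2s}\eta_l^{-d-6}\le CN. \tag{4}$$
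For the second bound, use $\eta_l\ge(r/\rho_l)^\kappa$ when $s>2$, and $\eta_l\ge\rho_l^\kappa$ when $s<2$.

Let $\varphi$ be the tensor-product centered cardinal B-spline of a fixed even order at least $s+3$. A *node* of level $l$ is a pair $\lambda=(l,\nu)$ with $\nu\in\mathbb Z^d$. It has position $p_\lambda=\rho_l\nu$ and basis function $\varphi_\lambda(x)=\varphi(2^lx-\nu)$. Take independent vectors $\zeta_\lambda$ in the unit ball of $\mathbb R^d$, with density proportional to $e^{-\Phi}$, where $\Phi(\zeta)=1/(1-|\zeta|^2)$. Define
$$h(x)=x+\sum_{l=0}^Ja_l\sum_{\lambda\text{ of level }l}\zeta_\lambda\,\varphi_\lambda(x). \tag{5}$$
Level $l$ contributes at most $Ca\eta_l$ to $[h-\mathrm{id}]_s$. For small $a$, therefore, $h$ is a diffeomorphism with $|h(x)-x|\le1$, $\|Dh-I\|\le\frac12$ and $h^{-1}\in\mathcal F_s$.

Let $Z=Z_0+W$, where $Z_0\sim\mathcal N(0,I)$, $W$ and $h$ are independent, and observe $X=h^{-1}(Z)$. This is model (1) with the random decoder $h^{-1}(Z_0+\cdot)\in\mathcal F_s$. The translation by $Z_0$ does not affect $\mathcal L$.

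Let $U$ be the mean of $z_u$ over $0\le u\le N/8$ minus its mean over $N/8<u\le N/4$. Define $U'$ in the same way from $3N/4\le u\le7N/8$ and $7N/8<u\le N$. The number $\psi=\langle U,U'\rangle$ is invariant under isometries of the latent space.

**Proposition 4.** *For every $\delta>0$ there is $c>0$ such that, for all large $N$ and every measurable $\hat\psi=\hat\psi(x_0,\dots,x_N)$,*
$$\mathbb P\big(|\hat\psi-\psi|\le c\,r^{-2}N^{-1/2}\big)\le\delta .$$

*Proof.* See Appendix C. ∎

### B. Lower bounds

**Theorem 5.** *Let $n\ge d\ge5$, $s>1$, $s\neq2$ and $\mu=0$. For every $\delta>0$ there is $c>0$ such that, for all large $N$ and every estimator, some $f\in\mathcal F_s$ satisfies*
$$\mathbb P\big(\mathcal L\ge c\,\min\{1,\ N^{-(s-2)/s}\}\big)\ge1-\delta .$$

*Proof.* Compute $\hat\psi$ from $\hat z$ as $\psi$ is computed from $z$. Invariance and Cauchy–Schwarz give
$$|\hat\psi-\psi|\le C\sqrt{\mathcal L}\,\big(|U|+|U'|+\sqrt{\mathcal L}\big).$$
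The vectors $U,U'$ are bounded in probability, and $r^{-4}/N\asymp\min\{1,N^{-(s-2)/s}\}$. Proposition 4 thus gives the claim on average over the random decoder, and hence for some fixed decoder. ∎

**Theorem 6.** *Let $n\ge d\ge5$, $1<s<2$ and $\mu=0$. For every measurable map $\mathcal A:C([0,1];\mathbb R^n)\to C([0,1];\mathbb R^d)$ there is $f\in\mathcal F_s$ such that, almost surely, $\mathcal A(X)$ is not the image of $Z$ under an isometry.*

*Proof.* Use the same $\zeta_\lambda$ and $Z$ for all $N$, and write $h_N$, $X^N$, $\psi_N$ for the objects above. As $N\to\infty$, $h_N$ converges uniformly to the series (5) with $J=\infty$ and $a_l=a\rho_l^{s+\kappa}$. This limit $h_\infty$ again satisfies $h_\infty^{-1}\in\mathcal F_s$. Moreover, $X^N\to X=h_\infty^{-1}(Z)$ uniformly, and $\psi_N\to\psi_\infty$, the same functional with time averages in place of sample means.

Suppose that $\mathcal A$ succeeds with probability greater than $3\delta>0$ under $h_\infty$. Then a measurable function of $X$ equals $\psi_\infty$ with probability greater than $3\delta$. Since $r^{-2}N^{-1/2}\asymp1$, Proposition 4 provides a fixed $t>0$ with $\mathbb P(|\hat\psi-\psi_N|\le t)\le\delta$ for all $\hat\psi$ and all large $N$.

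Every measurable function of $X$ is a limit in probability of continuous functions of its values at finitely many dyadic times. One such function $g$ therefore has $\mathbb P(|g(X)-\psi_\infty|<t)>2\delta$. Along $N=2^j$, Fatou's lemma gives $\liminf\mathbb P(|g(X^N)-\psi_N|<t)>2\delta$, a contradiction. So $\mathcal A$ succeeds with probability zero, and Fubini's theorem yields a fixed decoder on which it almost surely fails. ∎

## VII. Practical Considerations

### A. Observation noise

The model of [1] adds independent noise to $f(Z_t)$. Theorem 5 remains true in that model, because an estimator given clean data could add the noise itself. In particular, it limits any VAE trained on one trajectory. Theorem 3 is proved only for noiseless observations.

### B. Other diffusions and horizons

A reducible diffusion becomes isotropic after a Lamperti transform [1, Theorem 2]. Theorem 3 then applies whenever the transformed decoder and drift satisfy our bounds. Any fixed time horizon reduces to $[0,1]$ by Brownian scaling, with different constants.

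### C. Computation

The local fits search an infinite class and use the values of $s$ and $L$. We make no claim about computational cost, and we do not claim that the VAE attains the optimal rate.

## VIII. Discussion

In latent dimension at least five, one trajectory determines its latent path at the minimax rate $N^{-(s-2)/s}$ when $s>2$, and does not determine it when $s<2$. Identifiability of the model thus requires one derivative of the decoder, while recovery of the path has its threshold at two.

Two cases remain open. For $d\le4$ we prove only the upper bound. In dimensions two and three the path closes loops that may stiffen it, so faster rates may be possible. At $s=2$ and $d\ge5$, the inclusions $\mathcal F_{s'}\subset\mathcal F_2$ for $s'>2$ rule out every polynomial rate, but we do not decide whether consistent recovery is possible.

## Appendix A. Proof of Lemma 1

For a polynomial $P$, let $\|P\|$ be the Euclidean norm of its coefficients. Let $\Lambda$ be the minimum of $k^{-1}\sum_{i=1}^{k-1}P(B_i)^2$ over real polynomials with $\deg P<\ell$ and $\|P\|=1$. Define
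$$\Theta=2+\max_i|B_i|+k\sum_i|\delta B_i|^4+\sqrt k\max_{\deg q\le\ell^2+\ell}\|T_q(B)\|+\Lambda^{-1},$$
where $q$ ranges over monomials. We show that a power of $\Theta$ can serve as $\Xi$.

*Step (I): moments of $\Theta$.* Each $T_q(B)$ is a sum of two martingales with $k$ increments of $L^p$ norm at most $C_p/k$. Burkholder's inequality controls this term, and only $\Lambda^{-1}$ needs further argument.

Fix an integer $M$, let $k\ge4M$, and put $b=\lfloor k/(2M)\rfloor$. For $0\le i<b$ let
$$\Lambda_i=\min_{\|P\|=1}\sum_{j=1}^MP(B_{i+jb})^2.$$
Since $\Lambda\ge k^{-1}\sum_i\Lambda_i$, by Jensen's inequality it suffices to bound $\mathbb E\Lambda_i^{-p}$.

The covariance of $(B_{i+jb})_{j\le M}$ has eigenvalues in $[1/C_M,M]$. Its density is therefore at most $C_M$ times that of $M$ independent $\mathcal N(0,MI)$ vectors. The Carbery–Wright inequality [16] states that $\mathbb P(|P(G)|\le t\|P(G)\|_2)\le C\ell\,t^{1/\ell}$ for Gaussian $G$ and nonzero $P$ of degree at most $\ell$. Thus each unit $P$ satisfies
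$$\mathbb P\big(\max_j|P(B_{i+jb})|\le2t\big)\le C_M\,t^{M/\ell}.$$
Let $D$ be the dimension of the space of polynomials, and let $t<1$. Its unit sphere has a $t^2$-net of size $Ct^{-2D}$. Outside an event of probability $C_Mt^M$, we have $|P(B_{i+jb})|\le\|P\|/t$ for all $P$ and $j$. A union bound gives $\mathbb P(\Lambda_i\le t^2)\le C_M\,t^{M/\ell-2D}$. Taking $M$ large bounds any given moment.

*Step (II): the fitted metric is nearly Euclidean.* Write $O_\Theta(v)$ for a quantity of norm at most $C\Theta^Cv$. The chain rule gives $[h\circ f]_s\le C$.

Fix a large constant $C_1$. If $r\Theta^{C_1}\ge1$, then $\|D\phi-Q\|\le C\le C\epsilon\,\Theta^{C_1(s-1)}$, and we are done. We may thus assume that the $O_\Theta(r)$ quantities below are small.

Let $\bar\phi$ be the Taylor polynomial of $\phi$ of degree $\ell$ at $0$. Its homogeneous part $\bar\phi_j$ of degree $j$ has coefficients at most $Cr^{j-1}$, and
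$$\|D\phi(y)-D\bar\phi(y)\|\le C\epsilon|y|^{s-1}. \tag{6}$$
Consequently $\phi(B_i)=\bar\phi(B_i)+O_\Theta(\epsilon)$ and
$$\phi(B_i)-\phi(B_{i'})=D\bar\phi(B_{i'})\,\delta B_i+O_\Theta\big(\epsilon|\delta B_i|+|\delta B_i|^2\big).$$
By Cauchy–Schwarz, $\sum_i|\delta B_i|^2=O_\Theta(1)$ and $\sum_i|\delta B_i|^3=O_\Theta(\epsilon)$. For a monomial $q$ of degree less than $\ell$, we obtain
$$T_q(\phi(B))=\frac1k\sum_iq(\bar\phi)\big(D\bar\phi D\bar\phi^\top-I\big)+\sum_iq(\bar\phi)\,D\bar\phi\big(\delta B_i\delta B_i^\top-I/k\big)D\bar\phi^\top+O_\Theta(\epsilon),$$
where $\bar\phi$ and $D\bar\phi$ are evaluated at $B_{i'}$. The left side is $O_\Theta(\epsilon)$ by hypothesis. So is the second sum, whose entries are bounded linear combinations of entries of the $T_{\tilde q}(B)$ with $\deg\tilde q\le\ell^2+\ell$.

Let $P$ be the part of degree less than $\ell$ of the matrix polynomial $D\bar\phi D\bar\phi^\top-I$. The omitted coefficients are at most $Cr^\ell\le C\epsilon$. By linearity, for every polynomial $q$ of degree less than $\ell$,
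$$\frac1k\sum_iq(\bar\phi(B_{i'}))\,P(B_{i'})=O_\Theta(\epsilon\|q\|). \tag{7}$$
Put $A=D\phi(0)$. Taking $q=1$ gives $AA^\top-I=P(0)=O_\Theta(r)$, so $\|A^{-1}\|\le2$. Now take $q=P_{ab}\circ A^{-1}$ for an entry $P_{ab}$ of $P$. Then $q(\bar\phi(B_{i'}))=P_{ab}(B_{i'})+O_\Theta(r\|P_{ab}\|)$, and (7) gives
$$\Lambda\|P_{ab}\|^2\le O_\Theta(\epsilon\|P_{ab}\|)+O_\Theta(r\|P_{ab}\|^2).$$
The last term can be absorbed on the left. Hence all coefficients of $P$ are $O_\Theta(\epsilon)$.

*Step (III): rigidity.* The constant term of $P$ gives $A=Q+O_\Theta(\epsilon)$. Let $2\le j\le\ell$, and suppose that $\bar\phi_2,\dots,\bar\phi_{j-1}$ have coefficients $O_\Theta(\epsilon)$. Put $v=Q^\top\bar\phi_j$ and $e=(Dv+Dv^\top)/2$. The terms of degree $j-1$ in $P$ show that $e$ has coefficients $O_\Theta(\epsilon)$. The identity
$$\partial_a\partial_bv_c=\partial_ae_{bc}+\partial_be_{ac}-\partial_ce_{ab}$$
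gives the same bound for $\bar\phi_j$. Induction on $j$ and (6) complete the proof. ∎

## Appendix B. Proof of Theorem 3

By (2) and Markov's inequality, it suffices to prove $\mathbb E\mathcal L\le Cm\epsilon^2$ when $\mu=0$. Write $\mathcal O(v)$ for a random quantity whose $L^p$ norm is at most $C_pv$, for each $p$ and all large $N$.

*Step (I): the alignment errors.* Let $Q_j$ be the orthogonal matrix nearest to $D(\hat h_j\circ f)(z_{jk})$. Let $F_j=F_j(h)$ for the true encoder $h$, and set
$$E_j^-=Q_j^\top F_j(\hat h_j)-F_j,\qquad E_j^+=Q_j^\top F_{j+1}(\hat h_j)-F_{j+1}.$$
By Lemma 1, the Frobenius norms of $E_j^\pm$ are $\mathcal O(\epsilon)$. Also, $F_jF_j^\top=I+\mathcal O(\epsilon)$.

The matrix $G_j=Q_{j-1}^\top R_jQ_j$ is an orthogonal matrix nearest to $(F_j+E_{j-1}^+)(F_j+E_j^-)^\top$. Write $\operatorname{sk}A=(A-A^\top)/2$. An orthogonal matrix nearest to $A$ differs from $I+\operatorname{sk}A$ by at most $C\|A-I\|^2$. Near $I$ this follows from the polar decomposition, and elsewhere it is trivial. Therefore
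$$G_j=I+K_{j-1}^+-K_j^-+\mathcal O(\epsilon^2),\qquad K_j^-=\operatorname{sk}(E_j^-F_j^\top),\quad K_j^+=\operatorname{sk}(E_j^+F_{j+1}^\top).$$

The difference $\xi_j=K_j^+-K_j^-$ is a fixed function of the latent path on window $j$. It is $\mathcal O(\epsilon)$ uniformly in the starting point of that window. Reversing the window leaves $\hat h_j$ and $Q_j$ unchanged and exchanges $K_j^+$ with $K_j^-$, so $\xi_j$ changes sign. We apply Lemma 2 to the even and odd windows separately. Since $\epsilon\sqrt m\le1$, every interval $\mathcal J$ of indices satisfies
$$\Sigma_{\mathcal J}:=\sum_{j\in\mathcal J}(G_j-I)=\mathcal O\big(\epsilon\sqrt{|\mathcal J|}\big). \tag{8}$$

*Step (II): from sums to products.* Choose $\gamma>0$ so small that $N^{2\gamma}\epsilon\sqrt m\,\log N\to0$, and put $\epsilon'=N^\gamma\epsilon$. By (8) with large $p$, with probability at least $1-1/N$ we have $\|\Sigma_{\mathcal J}\|\le\epsilon'\sqrt{|\mathcal J|}$ for all $\mathcal J$.

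Let $\Pi_{\mathcal J}$ be the ordered product of the $G_j$ over $\mathcal J$. On this event we claim that, for integers $0\le t\le\lceil\log_2m\rceil$,
$$\|\Pi_{\mathcal J}-I-\Sigma_{\mathcal J}\|\le2t\,\epsilon'^2|\mathcal J|\qquad\text{if }|\mathcal J|\le2^t. \tag{9}$$
The case $t=0$ is trivial. For the induction, split $\mathcal J$ into consecutive intervals $\mathcal J_1,\mathcal J_2$ of size at most $2^{t-1}$. Since $2t\epsilon'\sqrt m\le1$, the induction hypothesis gives $\|\Pi_{\mathcal J_i}-I\|\le2\epsilon'\sqrt{|\mathcal J_i|}$. In the identity
$$\Pi_{\mathcal J}-I=(\Pi_{\mathcal J_1}-I)+(\Pi_{\mathcal J_2}-I)+(\Pi_{\mathcal J_1}-I)(\Pi_{\mathcal J_2}-I),$$
the last term thus has norm at most $2\epsilon'^2|\mathcal J|$. This proves (9).

The right side of (9) is at most $\epsilon\sqrt m$ for large $N$. Put $\Pi_j=G_2\cdots G_j$, with $\Pi_j=I$ for $j\le1$. These matrices are orthogonal, hence bounded on the exceptional event. Combining (8) and (9) gives
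$$\|\Pi_j-I\|_2\le C\epsilon\sqrt m. \tag{10}$$

*Step (III): positions.* Fix $u$, and let $D_j$ be the increment of $z$ over the part of block $j$ up to $u$, with the last block extended as in (3). We have $R_2\cdots R_j=Q_1\Pi_jQ_j^\top$. Lemma 1, which holds at every point of $\mathbb R^d$, gives
$$Q_1^\top\hat z_u-z_u=\sum_j(\Pi_j-I)D_j+\mathcal O(m\epsilon r)=\sum_j(\Pi_{j-2}-I)D_j+\mathcal O(m\epsilon r).$$
The second equality uses $\Pi_j-\Pi_{j-2}=\mathcal O(\epsilon)$ and $D_j=\mathcal O(r)$.

The matrix $\Pi_{j-2}$ is determined before block $j$ begins, so the last sum is a martingale. By (10), its $L^2$ norm is at most $C\epsilon\sqrt m\cdot r\sqrt m$. Since $r\sqrt m\le1$, we conclude that $\mathbb E|Q_1^\top\hat z_u-z_u|^2\le Cm\epsilon^2$ for every $u$. ∎

## Appendix C. Proof of Proposition 4

We view $h$ as a network of control points, find times at which the network can be bent, and show that bending costs little under the posterior.

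*Step (I): the posterior.* We use the following properties of B-splines [17].

- At each level $l$, the $\varphi_\lambda$ are nonnegative and sum to one, and $\sum_\lambda p_\lambda\varphi_\lambda(x)=x$.
- Those that do not vanish on a given grid cell are linearly independent on it.
- Their supports have diameter at most $C_0\rho_l/4$, for a constant $C_0\ge4$.
- A function of level $l-1$ refines as $\varphi_{\lambda'}=\sum_\lambda w_{\lambda\lambda'}\varphi_\lambda$, over nodes of level $l$, with $w_{\lambda\lambda'}\ge0$ and $\sum_{\lambda'}w_{\lambda\lambda'}=1$.

Call $\lambda'$ a *parent* of $\lambda$ if $w_{\lambda\lambda'}>0$. Define control points by
$$H_\lambda=p_\lambda+a_0\zeta_\lambda\quad(l=0),\qquad H_\lambda=\sum_{\lambda'}w_{\lambda\lambda'}H_{\lambda'}+a_l\zeta_\lambda\quad(l\ge1).$$
The partial sum of (5) up to level $l$ equals $\sum H_\lambda\varphi_\lambda$ over that level. It is $2$-Lipschitz and within $C\rho_l$ of $h$. Local linear independence therefore gives
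$$|H_\lambda-h(p_\lambda)|\le C\rho_l. \tag{11}$$

Condition on the data $x=(x_0,\dots,x_N)$. Call a node *active* if $\varphi_\lambda(x_u)>0$ for some $u$. There are finitely many active nodes, and their parents are active. The active $H_\lambda$ are thus an invertible affine function of the active $\zeta_\lambda$. Only active nodes enter the likelihood. The conditional density of the active control points is proportional to $e^{-\mathcal E}$, where
$$\mathcal E=\sum_{\lambda\text{ active}}\Phi(\zeta_\lambda)+\tfrac12|h(x_0)|^2+\sum_{u=0}^Ne_u,\qquad e_u=\tfrac N2|h(x_u)-h(x_{u-1})|^2-\log\det Dh(x_u).$$
The first summand of $e_u$ is omitted for $u=0$. Here $h$ is expressed through the control points of level $J$. This density is smooth and compactly supported.

Call $\Phi(\zeta_\lambda)$ at levels $l\ge1$, and the $e_u$, the *local terms*. Each is invariant when the same rotation and translation are applied to all of its control points.

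*Step (II): hinges.* Let $K\ge100C_0$ be large. The *candidates* are the multiples of $\lceil KNr^2\rceil$ in $[N/3,2N/3]$, and $m$ now denotes their number. A candidate $i$ is a *hinge* if the following conditions hold.

- (H1) For all $0\le l\le J$ and $u\le i\le v$, if $|x_u-x_v|\le C_0\rho_l$ then $|x_u-x_i|\le K\rho_l/\eta_l$.
- (H2) $|x_u-x_i|>C_0r$ for every other candidate $u$.
- (H3) $|x_u-x_i|>2Kr$ for every $u\notin(N/4,3N/4)$.

The map $h$ changes distances by a factor of at most $2$, so these conditions can be checked on the latent path. Seen from $z_i$, its past and future are independent Brownian motions.

A Brownian motion from $0$ hits the ball of radius $2\rho$ around $y$ with probability at most $(2\rho/|y|)^{d-2}$. Sum the square of this bound over the points $y\in(\rho/\sqrt d)\mathbb Z^d$ with $|y|\ge R/2$, where $R\ge10\rho$. It follows that two independent paths come within $\rho$ of each other, at distance at least $R$ from the origin, with probability at most $C(\rho/R)^{d-4}$. This is where $d\ge5$ is used.

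By (4), condition (H1) fails with probability at most $C\sum_l\eta_l/K\le C/K$. Condition (H2) fails with probability at most $C\sum_{j\ge1}(Kj)^{-d/2}\le C/K$. Condition (H3) fails with probability $o(1)$, by the same hitting bound.

Let $M$ be the number of hinges, and let
$$A=\big\{\max_u|x_u|\le K,\ \max_u|x_u-x_{u-1}|\le r\big\}.$$
By Markov's inequality and Gaussian tail bounds,
$$\mathbb P(M<m/2)+\mathbb P(A^c)\le C/K+o(1).$$
Fix $K$ so that this is at most $\delta/4$ for large $N$. From now on constants may depend on $K$. In particular, $m\asymp r^{-2}\le C\sqrt N$.

*Step (III): bending.* For each hinge $i$, choose a node $\lambda_i$ of level $J$ with $\varphi_{\lambda_i}(x_i)>0$, and give it the label $i$. These nodes are distinct by (H2). Label every other active node $\lambda$ by the first $u$ with $\varphi_\lambda(x_u)>0$. Choose a total order $\prec$ on the active nodes that is compatible with the labels. All these choices are made measurably from $x$.

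Let $\Omega$ be the skew matrix that generates rotations of the first two coordinates. Define linear vector fields on the active control points by
$$V_iH_\lambda=\begin{cases}\Omega(H_\lambda-H_{\lambda_i}),&\lambda\succ\lambda_i,\\0,&\text{otherwise,}\end{cases}\qquad V=\sum_{i\text{ hinge}}V_i.$$
The flow of $V_i$ rotates all later control points about the pivot $H_{\lambda_i}$. These flows commute: an earlier hinge moves a later pivot and everything after it rigidly, while a later hinge fixes every earlier pivot.

Each $V_i$ is divergence-free because $\operatorname{tr}\Omega=0$. Integration by parts therefore gives, for smooth $g$,
$$\mathbb E[Vg\mid x]=\mathbb E[g\,V\mathcal E\mid x],\qquad \mathbb E[(V\mathcal E)^2\mid x]=\mathbb E[V^2\mathcal E\mid x]. \tag{12}$$

*Step (IV): the cost of bending.* We prove that
$$\mathbb E[\mathbf 1_A\,V^2\mathcal E]\le CN. \tag{13}$$

Assign to $\Phi(\zeta_\lambda)$ the level of $\lambda$ and the center $p_\lambda$. Assign to $e_u$ the level $J$ and the center $x_u$. On $A$, the supports of all nodes in a local term $e$ of level $l$ lie within $C_0\rho_l/2$ of its center $p$.

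Say that hinge $i$ *splits* $e$ if $e$ involves both a node $\succ\lambda_i$ and a node $\preceq\lambda_i$. If it does not, then $V_ie=0$ identically, by invariance. Since the fields commute, $V_iV_{i'}e=0$ unless both $i$ and $i'$ split $e$.

If $i$ splits $e$, the labels of the two nodes give $u\le i\le v$ with $x_u$ and $x_v$ within $C_0\rho_l/2$ of $p$. By (H1),
$$|x_i-p|\le \bar R_l:=2K\rho_l/\eta_l.$$
Let $n_l(p)$ count the candidates that satisfy this inequality. At most $n_l(p)^2$ pairs $(i,i')$ contribute to $V^2e$. For such a pair, (11) places both pivots and all control points of $e$ within $C\bar R_l$ of $h(p)$. For these control points,
$$|V_iH_\lambda|+|V_{i'}H_\lambda|+|V_iV_{i'}H_\lambda|\le C\bar R_l. \tag{14}$$
We now sum over the three kinds of terms.

*Local prior terms.* Put $\Psi=|\nabla\Phi|+\|\nabla^2\Phi\|$, so that $\mathbb E\Psi(\zeta_\lambda)<\infty$. Since $\bar R_l\ge a_l$, (14) gives
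$$|V_iV_{i'}\Phi(\zeta_\lambda)|\le C\,\Psi(\zeta_\lambda)\,(\bar R_l/a_l)^2.$$
Given $h$, each $z_i$ has density at most one. A candidate is therefore counted by $n_l(p)$ with probability at most $C\bar R_l^d$. Given that it is counted, the expected number of later candidates counted is at most
$$\sum_{j\ge1}\min\big\{1,\ C(\bar R_l/(r\sqrt j))^d\big\}\le C(\bar R_l/r)^2.$$
Hence $\mathbb E[n_l(p)^2\mid h]\le Cr^{-4}\bar R_l^{d+2}$ for deterministic $p$. On $A$, the active nodes of level $l$ belong to a deterministic set of size $C\rho_l^{-d}$. By (4), the total contribution is at most
$$C\sum_l\rho_l^{-d}\,r^{-4}\,\bar R_l^{d+4}\,a_l^{-2}\le Cr^{-4}\sum_l\rho_l^{4-2s}\eta_l^{-d-6}\le CN.$$

*Likelihood terms.* We have $\bar R_J=2Kr$ and $\sum_\lambda|\nabla\varphi_\lambda|\le C/r$ at level $J$. By (14), applying one or two of the fields to $Dh(x_u)$ gives a matrix of norm at most $C$. Applying them to $h(x_u)-h(x_{u-1})$ gives a vector of norm at most $C|z_u-z_{u-1}|$. Thus
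$$|V_iV_{i'}e_u|\le C\big(1+N|z_u-z_{u-1}|^2\big).$$
The count $n_J(x_u)$ is at most the number of candidates $i$ with $|z_i-z_u|\le4Kr$. Consider several candidates on the same side of $u$. The probability that all are counted is at most the product of $\min\{1,C(r^2/t)^{d/2}\}$ over the successive time gaps $t$, starting from $u$. Candidates are at least $r^2$ apart in time, so these factors are summable and $\mathbb E\,n_J(x_u)^4\le C$. By Cauchy–Schwarz, the likelihood terms contribute at most $CN$.

*Remaining terms.* On $A$, all active control points are bounded. Only boundedly many terms remain, namely $\frac12|h(x_0)|^2$ and the prior terms of level $0$. Each contributes at most $Cm^2\le CN$ in expectation. This proves (13).

*Step (V): the effect of bending.* Let $i$ be a hinge, and let $\lambda$ be a node of level $J$ with $\varphi_\lambda(x_u)>0$.

If $u\le N/4$ and $\lambda\succ\lambda_i$, the label $v\ge i$ of $\lambda$ satisfies $|x_u-x_v|\le C_0r$. Then (H1) gives $|x_u-x_i|\le Kr$, contradicting (H3). Similarly, if $u\ge3N/4$ and $\lambda\preceq\lambda_i$, then $|x_u-x_i|\le(K+C_0)r$, again contradicting (H3).

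Thus $V_i$ fixes the first quarter of the latent path and rotates the last quarter rigidly. Hence $V_iU=0$ and $V_iU'=\Omega U'$. With $\omega=\langle U,\Omega U'\rangle$, we obtain
$$V\psi=M\omega,\qquad\text{and on }A,\quad |\omega|\le C,\quad |V\omega|\le Cm.$$
For $t>0$, apply (12) to $g=\omega\arctan((\psi-\hat\psi)/t)$. Since $\hat\psi$ depends only on $x$,
$$Vg=\frac{M\omega^2/t}{1+(\psi-\hat\psi)^2/t^2}+\arctan\Big(\frac{\psi-\hat\psi}{t}\Big)V\omega .$$
The event $A$ also depends only on $x$. Cauchy–Schwarz, (12) and (13) therefore give
$$\mathbb E\big[\mathbf 1_A\,M\omega^2\,\mathbf 1\{|\psi-\hat\psi|\le t\}\big]\le Ct\,(\sqrt N+m)\le Ct\sqrt N .$$

The vectors $U$ and $U'$ are independent centered isotropic Gaussians whose variances converge to positive limits. So there is $\beta>0$ with $\mathbb P(|\omega|<\beta)\le\delta/4$ for all large $N$. Together with Step (II), this yields
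$$\mathbb P(|\psi-\hat\psi|\le t)\le\frac\delta2+\frac{Ct\sqrt N}{\beta^2m}.$$
Since $m\asymp r^{-2}$, taking $t=c\,r^{-2}N^{-1/2}$ with $c$ small completes the proof. ∎
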